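\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ed}{\stackrel{\mathrm{def}}{=}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{The Rate--Distortion Function of\\ Distributed Mean Estimation with Shared Entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax mean squared error (MSE) of one-round distributed mean
estimation, including its leading constant, when the clients and the server share
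entanglement. The data are arbitrary vectors in the unit ball and the messages are
classical. With $n$ clients, $b$ bits per dimension per client, and dimension tending
to infinity, the minimax MSE is $(1+o(1))D/n^2$, where $D$ solves
\[
b=\int_0^1\log_2\Bigl(1+\frac{1}{2\sqrt{D\,t(1-t)}}\Bigr)\,dt
\]
and the $o(1)$ vanishes as $n$ and $nb$ grow. One bit per dimension thus gives an MSE
of about $2.01/n^2$, whereas every protocol without entanglement has MSE at least
$1/(4n)$. We first give a protocol that attains the formula, using masks held in
superposition and quantum side information at many noise levels. We then show that no
entangled protocol does better. The lower bound combines a Fisher information
inequality for a family of quantum estimation errors with a monogamy inequality for
the same family.
\end{abstract}

\section{Introduction}
\subsection{Background}
In \emph{distributed mean estimation}, client $i$ holds a vector $X_i\in\RR^d$, and a
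server has to approximate
\[
\bar X\ed\frac1n\sum_{i=1}^nX_i
\]
from one short message per client. This is the communication step of distributed
gradient descent, $k$-means and power iteration. Suresh, Yu, Kumar and
McMahan~\cite{SYKM} posed the problem for worst-case data in the unit ball. For a
total budget of $c$ bits, up to a small multiple of $nd$, they showed that the minimax
MSE is $\Theta(\min(1,d/c))$. They left larger budgets open.

Later work improved the constants and the running time~\cite{EDEN,SSR}, and obtained
smaller errors when the vectors are close to each other~\cite{SSRY}. The worst-case
scaling cannot be improved classically. Clients quantize without seeing each other's
data, so their errors add up, and a constant number of bits per dimension gives an
MSE of order $1/n$. The same obstruction drives the lower bounds for distributed
statistical estimation~\cite{ZDJW,BGMNW} and for the Gaussian CEO
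problem~\cite{Oohama}.

These bounds assume that whatever the parties share before the data arrive is
classical. We ask how many bits averaging costs when they may share an arbitrary
quantum state. Entanglement does not increase the number of bits that a message
carries, and it does not change Shannon's rate--distortion function for a single
sender. For many senders it changes the answer by a polynomial factor, and we find
the rate--distortion function that takes the place of Shannon's.

\subsection{Model}
Before receiving the data, the parties share public randomness $U$ and a state of
finite-dimensional quantum systems $A_1,\dots,A_n,B$. Client $i$ holds $A_i$ and the
server holds $B$. There is no bound on the dimensions. Client $i$ measures $A_i$ in a
way that depends on $X_i$ and $U$, and sends the outcome $M_i$. The outcome lies in a
finite set and is written in a prefix-free binary code, which may depend on $U$. The
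server measures $B$ in a way that depends on the messages and $U$, and outputs an
estimate $\hat{\bar X}$. There is no other communication.

Let $\cE(n,d,b)$ be the infimum of
\[
\sup_{\norm{X_1},\dots,\norm{X_n}\le1}\EE\norm{\hat{\bar X}-\bar X}^2
\]
over protocols whose expected total message length is at most $c=ndb$ bits on every
input. If the quantum systems are removed, this is the setting of~\cite{SYKM}. By
teleportation and superdense coding, allowing messages of $b/2$ qubits per dimension
is the same as allowing $b$ bits.

The budget $b$ is in bits. All entropies, mutual informations and rates are in nats.
We write $H$ for Shannon and von Neumann entropy, $h$ for differential entropy, and
$h(V|W)=h(V)-I(V;W)$.

\subsection{Results and discussion}
Throughout the paper $s_t\ed4t(1-t)$ and
\begin{equation}\label{eq:R}
R(D)\ed\int_0^1\ln\Bigl(1+\frac1{\sqrt{s_tD}}\Bigr)\,dt .
\end{equation}
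This function decreases continuously from $\infty$ to $0$. Let $D^*(b)$ be the
solution of $R(D)=b\ln2$. Since $\int_0^1s_t^{-1/2}dt=\pi/2$ and
$\int_0^1\ln s_t^{-1/2}dt=\ln(e/2)$,
\begin{equation}\label{eq:limits}
D^*(b)\sim\Bigl(\frac{\pi}{2b\ln2}\Bigr)^2\quad(b\to0),\qquad
D^*(b)\sim\frac{e^2}{4}\,4^{-b}\quad(b\to\infty).
\end{equation}

\subsubsection{Algorithms}
\textbf{Masked measurement.} In Section~\ref{sec:mask}, each client adds a mask to
each coordinate, and the server holds the sum of the masks up to noise of variance
$D$. The masks are kept in superposition. This lets a client deliver its masked value
by measurement compression~\cite{Winter,WHBH}, which adds no noise. The sum is then
recovered with error $D$ per coordinate, at a rate that does not depend on $n$.

\textbf{Side information at the server.} In Section~\ref{sec:side}, we write this
rate as an average over $t\in(0,1)$ of the classical Gaussian rates
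\[
\frac12\ln\Bigl[\Bigl(1+\frac1{m_t}\Bigr)\Bigl(1+\frac{m_t}{s_tD}\Bigr)\Bigr],
\]
where $m_t$ measures the server's uncertainty about a mask. The best value,
$m_t=\sqrt{s_tD}$, is different for each $t$. We approach it for all $t$ at once by
giving the server quantum copies of the mask at many noise levels. This
yields~\eqref{eq:R}.

The idea of accumulating a sum in an entangled state goes back to
Grover~\cite{Grover} and to Buhrman, van Dam, H{\o}yer and Tapp~\cite{BDHT}. The
latter is the closest earlier result: it saves a factor of about $\log n$ in
communication for one bit of a modular sum under a promise. Related states give
$1/n^2$ scaling in distributed sensing~\cite{ZZS} and speed up parallel amplitude
estimation~\cite{OWY}, where the scarce resources are photons and queries. Yao and
Jafar~\cite{YJ} find capacities for exact sums over finite fields. Recent papers study
quantum all-reduce~\cite{GP} and exponential advantages of multipartite entanglement
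for another one-way task~\cite{CBW}. None of these gives the trade-off between bits
and MSE. Masks that cancel are borrowed from secure aggregation~\cite{Bonawitz}, and
the public random rotation from~\cite{SYKM}.

\subsubsection{Minimax MSE}
Our main result is that this protocol is asymptotically optimal.

\begin{Theorem}\label{thm:main}
For every $n\ge1$ and $b>0$,
\[
\limsup_{d\to\infty}\cE(n,d,b)\le\frac{D^*(b)}{n^2}.
\]
For every $\eta>0$ there is an $N$ such that, whenever $\min(n,nb)\ge N$,
\[
\liminf_{d\to\infty}\cE(n,d,b)\ge(1-\eta)\frac{D^*(b)}{n^2}.
\]
\end{Theorem}

If $nb$ is bounded, the MSE stays bounded away from zero. So for many clients the
theorem covers every budget at which the error tends to zero, including $c>nd$. The
leading terms in high dimension compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
budget & without entanglement & with entanglement\\\hline
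$d\ll c\ll nd$ & $\Theta(d/c)$ & $\bigl(\frac{\pi}{2\ln2}\bigr)^2(d/c)^2$\\
$c=nd$ & at least $1/(4n)$ & $\approx2.01/n^2$\\
$c\gg nd$ & at least $4^{-b}/n$ & $\frac{e^2}{4}\,4^{-b}/n^2$
\end{tabular}
\end{center}
The first classical entry is from~\cite{SYKM}. The other two follow from Shannon's
bound: classically, independent inputs remain independent given the messages and $U$,
so their error variances add.

The difficult part of Theorem~\ref{thm:main} is the lower bound. An entangled protocol
has no such conditional independence, and its state need not factor across
coordinates. Our bound holds in every dimension for independent Gaussian inputs
(Theorem~\ref{thm:lower}). Hence $R(D)$ is also the limit, as $n\to\infty$, of the
optimal rate per encoder for entanglement-assisted coding of a sum of $n$ independent
standard Gaussian sources.

Sections~\ref{sec:mask} and~\ref{sec:side} construct the protocol and compute its
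rate. Section~\ref{sec:tradeoff} applies it to worst-case data.
Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:practice}
discusses a classical server and the limits of the result.

\section{Masked measurement}\label{sec:mask}
\subsection{Warm-up: masks that cancel}
For $p>0$ and $x\in\RR$, the \emph{packet} $\ket{p;x}\in L^2(\RR)$ is the square root
of the density of $\cN(x,p)$. Measuring its position returns a sample of $\cN(x,p)$.

Fix $D,p>0$ and $K\ge0$. Fix independent, finitely supported real random variables
$Q,N_1,\dots,N_K$ with joint law $P$, and a rounding map $z\mapsto[z]$ on $\RR$ with
finite range. For one coordinate, the parties share
\[
\ket{\Phi_n}=\sum_{a_1,\dots,a_n}\ \bigotimes_{i=1}^n\Bigl(\sqrt{P(a_i)}\,\ket{a_i}_{A_i}
\otimes\bigotimes_{k=1}^K\ket{p;q_i+\nu_{ik}}_{B_{ik}}\Bigr)
\otimes\Bigl\lvert D;-\sum_iq_i\Bigr\rangle_C ,
\]
where $a_i=(q_i,\nu_{i1},\dots,\nu_{iK})$ and the $\ket{a_i}$ are orthonormal. The
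server holds $C$ and every $B_i=(B_{i1},\dots,B_{iK})$. Only finitely many packets
occur, so all systems are finite-dimensional.

In the \emph{ideal protocol}, client $i$ has input $z_i$, measures $a_i$, and sends
$Y_i=q_i+[z_i]$. The server measures the position of $C$ and adds $\sum_iY_i$. The
masks cancel, and the output is
\begin{equation}\label{eq:ideal}
\sum_i[z_i]+\cN(0,D).
\end{equation}
For vectors we use one copy of $\ket{\Phi_n}$ per coordinate.

\subsection{Compressing the measurement}
Sending $Y_i$ verbatim is expensive. We use measurement compression with quantum side
information.

\begin{Lemma}[Wilde, Hayden, Buscemi and Hsieh~\cite{WHBH}]\label{lem:whbh}
Let $\phi$ be a pure state of finite-dimensional systems $A,B,F$, and let $Y$ be the
outcome of a measurement of $A$ with finitely many outcomes. Let $R>I(Y;F|B)$. A
sender holds $A^d$ and a receiver holds $B^d$ of $\phi^{\otimes d}$. Using shared
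randomness and one message with at most $e^{dR}$ values, the receiver can output a
string whose joint state with $F^d$ is within trace distance $o(1)$, as $d\to\infty$,
of the joint state of $Y^d$ and $F^d$.
\end{Lemma}

Run the ideal protocol on $\ket{\Phi_1}$ with input $Z\sim\cN(0,1)$, and put
\[
I_0\ed I\bigl(Y_1;[Z],C\bigm|B_1\bigr).
\]
This quantity does not involve $n$.

\begin{Lemma}\label{lem:simulate}
Fix $n$ and $R>I_0$. There is a protocol in which each client sends one of at most
$e^{dR}$ messages and the following holds. Let $Z_1,\dots,Z_n\in\RR^d$ and a classical
variable $U'$ have any joint law with $Z_i\sim\cN(0,I_d)$ for each $i$. Then the joint
law of $U'$, the inputs and the output is within total variation distance $o(1)$ of
the ideal one, as $d\to\infty$.
\end{Lemma}
\begin{proof}
Apply Lemma~\ref{lem:whbh} to each client with independent shared randomness. The
sender's system is $([Z_i],A_i)$, the receiver's is $B_i$, and $F$ consists of $C$ and
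a purification of $[Z_i]$. After the sender's system is discarded, this purification
is a classical copy of $[Z_i]$. So the rate in the lemma is $I_0$. The server decodes
the strings and finishes as in the ideal protocol.

Replace ideal transmissions by compressed ones, one client at a time. For each $i$,
the state $\ket{\Phi_n}$ is obtained from $\ket{\Phi_1}_{A_iB_iC}$ by an isometry on
$C$, which creates the other clients' systems and shifts $C$ by their masks. The
classical variables can be sampled from their conditional law given the copy of
$[Z_i]$. The encoders and decoders of the other clients do not touch $A_i$ or $B_i$.
So everything except the $i$th transmission is the image of $F^d$ under a channel.
Each of the $n$ replacements therefore changes the final law by $o(1)$.
\end{proof}

\section{Side information at the server}\label{sec:side}
We now choose the masks. We first compute $I_0$ for \emph{Gaussian masks}
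$Q\sim\cN(0,\sigma_0^2)$ and $N_k\sim\cN(0,\sigma_k^2)$, with no rounding.

\begin{Lemma}\label{lem:packet}
Let $x$ be a Gaussian vector with covariance $\Sigma$, and let
$\Gamma=\mathrm{diag}(p_1,\dots,p_k)$. The mixture of the states
$\bigotimes_j\ket{p_j;x_j}$ has entropy
\[
\frac12\int_0^1\ln\det\bigl(I+(s_t\Gamma)^{-1}\Sigma\bigr)\,dt .
\]
\end{Lemma}
\begin{proof}
The mixture is a Gaussian state with position covariance $\Gamma+\Sigma$, momentum
covariance $\Gamma^{-1}/4$, and no cross terms. Its symplectic eigenvalues are
$\nu=\frac12\sqrt{1+\kappa}$, where $\kappa$ runs over the eigenvalues of
$\Gamma^{-1}\Sigma$. By the entropy formula for Gaussian states~\cite{HW}, each
contributes $(\nu+\frac12)\ln(\nu+\frac12)-(\nu-\frac12)\ln(\nu-\frac12)$. This equals
\[
1+\frac12\int_0^1\ln\bigl(\nu^2-(t-\tfrac12)^2\bigr)dt
=1+\frac12\int_0^1\ln\frac{s_t+\kappa}{4}\,dt
=\frac12\int_0^1\ln\Bigl(1+\frac\kappa{s_t}\Bigr)dt.\qedhere
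\]
\end{proof}

\begin{Lemma}\label{lem:rate}
For Gaussian masks,
\begin{equation}\label{eq:rate}
I_0=\frac12\int_0^1\ln\Bigl[\Bigl(1+\frac1{m_t}\Bigr)\Bigl(1+\frac{m_t}{s_tD}\Bigr)\Bigr]dt,
\qquad
\frac1{m_t}\ed\frac1{\sigma_0^2}+\sum_{k=1}^K\frac1{\sigma_k^2+s_tp}.
\end{equation}
\end{Lemma}
\begin{proof}
Write $Y=Q+Z$. Since $Z$ is independent of the shared state,
\begin{equation}\label{eq:split}
I_0=I(Y;Z)+I(Q;C,B_1)-I(Y;B_1).
\end{equation}
Each of the last two terms is a difference of two entropies from
Lemma~\ref{lem:packet}. It is therefore the average over $t$ of the corresponding
classical mutual information, in which a packet $\ket{p';x}$ is replaced by the random
variable $x+\cN(0,s_tp')$. In this classical model, the variance of $Y$ given $B_1$ is
$m_t+1$. The variance of $Y$ given $(Z,C,B_1)$ is $(1/m_t+1/(s_tD))^{-1}$. Half the
logarithm of their ratio is the integrand.
\end{proof}

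\begin{Lemma}\label{lem:opt}
For every $R>R(D)$ there are finitely supported masks and a rounding map with $I_0<R$.
In addition, $\EE([Z]-Z)^2$ can be made arbitrarily small.
\end{Lemma}
\begin{proof}
For $0<\tau\le1$, take Gaussian masks with
\[
K=\lceil\tau^{-2}\rceil,\qquad p=\frac{\pi\sqrt D}{2\tau},\qquad
\sigma_0^2=\frac1\tau,\qquad\sigma_k^2=p\,(k\tau)^2 .
\]
As $\tau\to0$,
\[
\frac1{m_t}=\tau+\frac{2}{\pi\sqrt D}\sum_{k=1}^K\frac{\tau}{s_t+(k\tau)^2}
\ \longrightarrow\ \frac2{\pi\sqrt D}\int_0^\infty\frac{dx}{s_t+x^2}=\frac1{\sqrt{s_tD}} .
\]
Moreover $1/m_{1/2}\le1/m_t\le1+1/\sqrt{s_tD}$. For small $\tau$, the integrand
in~\eqref{eq:rate} is thus at most a constant plus $|\ln s_t|$. By dominated
convergence, \eqref{eq:rate} tends to $R(D)$. Fix $\tau$ for which it is less than
$R$. Appendix~\ref{app:round} shows that $I_0$ stays below $R$ when $Q$, the $N_k$ and
$Z$ are rounded to a sufficiently fine and wide finite grid.
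\end{proof}

\section{Communication MSE trade-off}\label{sec:tradeoff}
Lemma~\ref{lem:simulate} only asks that each input be Gaussian on its own. Public
randomness provides this for any data.

\begin{Theorem}\label{thm:upper}
If $b\ln2>R(D)$, then $\limsup_{d\to\infty}\cE(n,d,b)\le D/n^2$.
\end{Theorem}
\begin{proof}
Extend $X_i$ to the unit vector $X_i'=(X_i,\sqrt{1-\norm{X_i}^2})\in\RR^{d+1}$. Draw
publicly a uniform orthogonal matrix $O$ and, independently, the length $\chi$ of a
standard Gaussian vector in $\RR^{d+1}$. Then each $Z_i=\chi OX_i'$ is standard
Gaussian.

Fix $\eta\in(0,1)$ and $R\in(R(D),b\ln2)$. Take the parameters of Lemma~\ref{lem:opt}
with $n^2\,\EE([Z]-Z)^2\le\eta$, and run the protocol of Lemma~\ref{lem:simulate}. For
large $d$, each message fits in $db$ bits. Given the output $\hat S$, the server takes
the first $d$ coordinates of $O^{\top}\hat S/(n\chi)$ and projects them onto the unit
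ball.

By~\eqref{eq:ideal}, the ideal output satisfies
$\EE\norm{\hat S-\sum_iZ_i}^2\le(d+1)(D+\eta)$. With probability $1-o(1)$ we have
$\chi^2\ge(1-\eta)(d+1)$. The final squared error never exceeds $4$, so the remaining
event and the simulation error contribute $o(1)$. The MSE is at most
$(D+\eta)/((1-\eta)n^2)+o(1)$, uniformly in the data. Let $\eta\to0$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
Until the proof of Theorem~\ref{thm:main} at the end of this section, the inputs
$Z_1,\dots,Z_n$ are independent $\cN(0,I_d)$ vectors with sum $S$. We fix a protocol
whose output satisfies
\begin{equation}\label{eq:dist}
\EE\norm{\hat S-S}^2\le dD,
\end{equation}
and put $R_i\ed H(M_i|U)/d$. By adding ancillas and giving the server a purification,
we assume that the shared state is a pure state $\psi$ and that the clients'
measurements are projective.

For a set $T$ of clients, let $S_T=\sum_{i\in T}Z_i$ and
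\[
W_T\ed\bigl(U,\ (M_i)_{i\in T},\ (A_i)_{i\notin T},\ B\bigr).
\]
This is what the server would hold if it heard from $T$ and took the unmeasured
systems of everyone else. From $W_T$ one can sample the other inputs, finish the
protocol, and estimate $S_T$ by $\hat S-(S-S_T)$. Therefore
\begin{equation}\label{eq:shannon}
h(S_T|W_T)\le\frac d2\ln(2\pi eD),\qquad\text{and so}\qquad
R_i'\ed R_i+\tfrac12\ln D\ge0 .
\end{equation}
The second inequality is the case $T=\{i\}$, together with $I(Z_i;W_{\{i\}})\le dR_i$.

The proof has two steps. Adding a client to $T$ without increasing the uncertainty
about $S_T$ has a cost, which depends on how well $S_T$ can be estimated by
non-Hermitian operators. Monogamy then shows that, for most small sets $T$, such
operators do better than~\eqref{eq:dist} by the factor $s_t$.

\subsection{A family of estimation errors}
Consider tuples $O=(O_1,\dots,O_d)$ of operators on $A_1\cdots A_nB$ that may depend on
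the classical random variables. For $t\in(0,1)$, define
\[
\langle O,O'\rangle_t\ed\frac1d\sum_{j=1}^d
\EE\,\bigl\langle\psi,\bigl(t\,O_j^\dagger O_j'+(1-t)\,O_j'O_j^\dagger\bigr)\psi\bigr\rangle .
\]
After removing null vectors and completing, this is a Hilbert space. A classical
random vector is viewed as a tuple of multiples of the identity.

A \emph{register} $W$ is a list consisting of $U$, some classical Gaussian vectors,
the messages of a set $T$ of clients, and some of the systems $B$ and $A_i$ with
$i\notin T$. Its operators are those of the form $\sum_m\Pi^T_m\otimes O_m$. Here
$\Pi_m^T$ is the projection for the tuple $m$ of messages from $T$. The operator $O_m$
acts on the listed systems and depends only on the listed classical variables. Let
$P_W$ be the orthogonal projection onto the closed span of these operators, and put
\[
\mmse_t(V|W)\ed\norm{V-P_WV}_t^2 .
\]
For $t=1/2$ this is the usual quantum minimum MSE~\cite{Personick}. The other values
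of $t$ correspond to the monotone metrics studied in~\cite{LR}.

We use two facts freely. First, enlarging a register, or replacing $M_i$ by
$(Z_i,A_i)$, enlarges its space of operators. Second, adding a classical variable that
is independent of everything on which $V$ and the operators of $W$ depend does not
change $P_WV$, as one sees by averaging over that variable.

Let $G_u\sim\cN(0,uI_d)$ be independent noise, and define the Fisher information
\[
J_t(V,u|W)\ed\norm{P_{(V+G_u,W)}(G_u/u)}_t^2 .
\]
Testing against $V+G_u-P_WV$ gives the Cram\'er--Rao inequality
\begin{equation}\label{eq:cr}
J_t(V,u|W)\ge\frac1{u+\mmse_t(V|W)} .
\end{equation}
The next lemma is de Bruijn's identity with quantum conditioning
(see~\cite{DePalma}), resolved into these quantities. Its proof is in
Appendix~\ref{app:debruijn}.

\begin{Lemma}\label{lem:debruijn}
Let $V\sim\cN(0,\sigma^2I_d)$ be jointly Gaussian with the Gaussian vectors of $W$,
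and nondegenerate given them. Then
\[
I(V;W)=\frac d2\int_0^1\!\!\int_0^\infty\Bigl(J_t(V,u|W)-\frac1{\sigma^2+u}\Bigr)du\,dt,
\]
and the integrand is nonnegative.
\end{Lemma}

For $Z\sim\cN(0,I_d)$ we need a second form of this identity. Given $r\in(0,1)$, take
fresh noise $G'$ of variance $u'=r/(1-r)$, and write
\[
Z=Z^{(r)}+N_r,\qquad Z^{(r)}\ed(1-r)(Z+G').
\]
Then $N_r\sim\cN(0,rI_d)$ is independent of $Z^{(r)}$, and
$G'/u'=Z^{(r)}-(1-r)N_r/r$. Hence
$J_t(Z,u'|W)=(1-r)+(1-r)^2\norm{P_{(Z^{(r)},W)}(N_r/r)}_t^2$. Since
$du'=dr/(1-r)^2$,
\begin{equation}\label{eq:second}
I(Z;W)=\frac d2\int_0^1\!\!\int_0^1\norm{P_{(Z^{(r)},W)}(N_r/r)}_t^2\,dr\,dt .
\end{equation}

\subsection{The cost of adding one client}
Write $S_k,W_k$ for $S_T,W_T$ with $T=\{1,\dots,k\}$. The proof below follows the
pattern of Stam's proof of the entropy power inequality~\cite{Stam}. The path along
which noise is added is chosen so that the term we cannot control cancels.

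\begin{Lemma}\label{lem:step}
Let $k\ge2$ and $\delta_k\ed I(Z_k;S_k|W_k)/d$. Suppose that
$\mmse_t(S_k|W_k)\le v_t\le D$ for all $t$. Then for every $\varepsilon\in(0,1/2]$,
\[
R_k\ \ge\ \int_0^1\ln\Bigl(1+\frac1{\sqrt{v_t}}\Bigr)dt-3\varepsilon
-\frac{2(1+\sqrt D)}{\varepsilon^2}\,\delta_k .
\]
\end{Lemma}
\begin{proof}
We may assume $v_t>0$, by monotone convergence. Write $Z=Z_k$ and $W=W_k$, and let
$W^-$ be $W$ without $M_k$. Since $Z$ is independent of $(S_{k-1},W^-)$,
\[
dR_k\ge I(S_{k-1},Z;M_k|W^-)=I(Z;W)+I(S_{k-1};Z,W)-I(S_{k-1};W^-).
\]
For each $t$, define
\begin{align*}
\alpha(u)&=J_t(S_{k-1},u\,|\,Z,W),&
\beta(r)&=\norm{P_{(Z^{(r)},W)}(N_r/r)}_t^2,\\
\gamma(w)&=J_t(S_{k-1},w\,|\,W^-),&
\theta(r)&=\norm{P_{(Z^{(r)},S_k,W)}(N_r/r)}_t^2-\beta(r).
\end{align*}
Note that $\alpha\ge\gamma$ and $\theta\ge0$. Lemma~\ref{lem:debruijn}
and~\eqref{eq:second} give
\begin{equation}\label{eq:Lambda}
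R_k\ge\frac12\int_0^1\Lambda_t\,dt,\qquad
\Lambda_t\ed\int_0^1\beta(r)\,dr+\int_0^\infty\bigl(\alpha(w)-\gamma(w)\bigr)dw,
\end{equation}
and
\begin{equation}\label{eq:delta}
\delta_k=\frac12\int_0^1\!\!\int_0^1\theta(r)\,dr\,dt .
\end{equation}
All the mutual informations are finite. So for almost every $t$, the four functions
are integrable on bounded intervals. Fix such a $t$ and write $v=v_t$. As
$\mmse_t(S_{k-1}|Z,W)\le\mmse_t(S_k|W)\le v$, inequality~\eqref{eq:cr} gives
\begin{equation}\label{eq:a0}
\alpha(u)\ge\alpha_0(u)\ed1/(u+v).
\end{equation}

\emph{A Fisher information inequality.} We claim that for $u>0$, $r\in(0,1)$ and
$\lambda,\mu\ge0$ with $\lambda+\mu=1$,
\begin{equation}\label{eq:stam}
\gamma(u+r)\le\lambda^2\alpha(u)+\mu^2\bigl(\beta(r)+\theta(r)\bigr)
+2\lambda\mu\sqrt{\alpha(u)\theta(r)} .
\end{equation}
Realize the noise in $\gamma(u+r)$ as $G_u+N_r$, and let
\[
\zeta=P_{(S_{k-1}+G_u+N_r,\,W^-)}\Bigl(\frac{G_u+N_r}{u+r}\Bigr),
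\qquad\text{so that }\norm\zeta_t^2=\gamma(u+r).
\]
Each of $G_u/u$ and $N_r/r$ differs from $(G_u+N_r)/(u+r)$ by a centered vector
independent of $(G_u+N_r,S_{k-1},W^-)$. Hence
$\langle\zeta,G_u/u\rangle_t=\langle\zeta,N_r/r\rangle_t=\norm\zeta_t^2$.

Let $W^+=(S_k+G_u,Z^{(r)},W)$, and put $\xi=P_{W^+}(G_u/u)$ and
$\varphi=P_{W^+}(N_r/r)$. Since $S_{k-1}+G_u+N_r=S_k+G_u-Z^{(r)}$, we have
$P_{W^+}\zeta=\zeta$. Thus
$\norm\zeta_t^2=\langle\zeta,\lambda\xi+\mu\varphi\rangle_t$, and
$\gamma(u+r)\le\norm{\lambda\xi+\mu\varphi}_t^2$.

The register $W^+$ is contained in $(S_{k-1}+G_u,Z,G',W)$ and in
$(S_k,G_u,Z^{(r)},W)$. Discarding the independent variable $G'$ from the first and
$G_u$ from the second shows that
$\norm\xi_t^2\le\alpha(u)$ and $\norm\varphi_t^2\le\beta(r)+\theta(r)$.
Let $\varphi_0=P_{(Z^{(r)},W)}(N_r/r)$. By Pythagoras,
$\norm{\varphi-\varphi_0}_t^2\le\theta(r)$. By independence,
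$\langle\xi,\varphi_0\rangle_t=\langle G_u/u,\varphi_0\rangle_t=0$. So
$|\langle\xi,\varphi\rangle_t|\le\sqrt{\alpha(u)\theta(r)}$, which
proves~\eqref{eq:stam}.

\emph{The path.} Put $L=1+\sqrt v$. For $w>0$, let
\[
\mu=\frac L{w+L^2},\qquad\lambda=1-\mu,\qquad r=\frac w{w+L^2},\qquad u=w-r .
\]
Direct calculation gives
\[
\frac{dr}{dw}=\mu^2,\qquad\frac{du}{dw}=1-\mu^2,\qquad u+v=\lambda^2(w+L^2).
\]
Let $w_0=L^2/\varepsilon-L^2$, so that $\mu\ge\varepsilon/L$ on $(0,w_0]$.
In~\eqref{eq:Lambda}, drop the nonnegative contribution of $w>w_0$. Then change
variables in the integrals of $\beta$ and $\alpha$, using $r(w_0)\le1$ and
$u(w_0)\le w_0$. This gives
\begin{align*}
\Lambda_t&\ge\int_0^{w_0}\Bigl(\mu^2\beta(r)+(1-\mu^2)\alpha(u)-\gamma(w)\Bigr)dw\\
&\stackrel{(a)}{\ge}\int_0^{w_0}\Bigl(2\lambda\mu\bigl(\alpha-\sqrt{\alpha\theta}\bigr)
-\mu^2\theta\Bigr)dw\\
&\stackrel{(b)}{\ge}\int_0^{w_0}\Bigl(2\lambda\mu\,\alpha_0
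-2\lambda\mu\sqrt{\alpha_0\theta}-\bigl(\tfrac12\lambda\mu+\mu^2\bigr)\theta\Bigr)dw ,
\end{align*}
where $\alpha,\alpha_0$ are evaluated at $u$ and $\theta$ at $r$. Step $(a)$
is~\eqref{eq:stam}, and $\beta$ cancels in it. Step $(b)$ uses~\eqref{eq:a0} and
\[
\alpha-\sqrt{\alpha\theta}\ \ge\ \bigl(\sqrt{\alpha_0}-\sqrt\theta/2\bigr)_+^2-\theta/4
\ \ge\ \alpha_0-\sqrt{\alpha_0\theta}-\theta/4 .
\]

The main term is
\[
\int_0^{w_0}\frac{2L\,dw}{(w+L^2)(w+L^2-L)}
=2\ln\frac L{L-1}+2\ln\Bigl(1-\frac\varepsilon L\Bigr)
\ge2\ln\Bigl(1+\frac1{\sqrt v}\Bigr)-4\varepsilon .
\]
For the error terms we use
\[
2\lambda\mu\sqrt{\alpha_0\theta}=2\sqrt{\frac{\mu^2\theta}{w+L^2}}
\le\frac{\varepsilon^2}{w+L^2}+\frac{\mu^2\theta}{\varepsilon^2},
\qquad\frac{\lambda\mu}2\le\frac{L\mu^2}{2\varepsilon}.
\]
Now $\int_0^{w_0}\varepsilon^2dw/(w+L^2)=\varepsilon^2\ln(1/\varepsilon)\le\varepsilon$
and $\int_0^{w_0}\mu^2\theta\,dw\le\int_0^1\theta\,dr$. Also
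$\varepsilon^{-2}+L/(2\varepsilon)+1\le2L/\varepsilon^2$. Therefore
\[
\Lambda_t\ge2\ln\Bigl(1+\frac1{\sqrt v}\Bigr)-5\varepsilon
-\frac{2L}{\varepsilon^2}\int_0^1\theta\,dr .
\]
Integrate over $t$, and use \eqref{eq:Lambda}, \eqref{eq:delta} and $L\le1+\sqrt D$.
\end{proof}

\subsection{Monogamy}
View $\hat S$ as the tuple of Hermitian first-moment operators of the server's
measurement. This does not increase the squared error, so
$\norm{S-\hat S}_t^2\le D$. The tuple $\hat S-(S-S_T)$ belongs to
$(W_T,(Z_i)_{i\notin T})$, and the added inputs are independent. Thus
$\mmse_t(S_T|W_T)\le D$ for every $T$. We improve this by the factor $s_t$ for most
sets in any disjoint family. The underlying principle, that information held by many
disjoint systems is nearly classical, is familiar from quantum Darwinism~\cite{BPH}.

\begin{Lemma}\label{lem:monogamy}
For disjoint sets of clients $T_1,\dots,T_g$ and every $t\in(0,1)$,
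\[
\frac1g\sum_{l=1}^g\mmse_t(S_{T_l}|W_{T_l})\le D\Bigl(s_t+\frac{2(1+\ln g)}g\Bigr).
\]
\end{Lemma}
\begin{proof}
The claim is linear in the squared errors. So we fix $U$ and one coordinate, and let
$S$, $\hat S$, $S_T$ and $D$ refer to that choice.

Let $\cK_i$ be the tensor product of $A_i$ with the $L^2$ space of the law of $Z_i$,
and let $\cK_T=\bigotimes_{i\in T}\cK_i$. Regard $\psi$ as a constant function $\Psi$
of the inputs, so that $\Psi\in\cK_1\otimes\dots\otimes\cK_n\otimes B$. The norm
$\norm F_t^2=t\norm{F\Psi}^2+(1-t)\norm{F^\dagger\Psi}^2$ then makes sense for all
bounded operators on this space. Write
$\langle[V,F]\rangle=\langle V\Psi,F\Psi\rangle-\langle F^\dagger\Psi,V\Psi\rangle$
for Hermitian $V$.

\emph{A dual operator for each set.} Fix $T$ and put
$I_T=\mmse_t(S_T|W_T)/(t(1-t))$. We construct a bounded operator $F_T$ on $\cK_T$
that commutes with every $\Pi^T_m$ and satisfies
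\begin{equation}\label{eq:dual}
\norm{F_T}_t^2=\langle[S_T,F_T]\rangle=I_T .
\end{equation}
The projections $\Pi_m^T$ commute with $S_T$, so the problem splits into one block for
each $m$. In a block, take the Schmidt decomposition
$\Pi_m^T\Psi=\sum_a\sqrt{\lambda_a}\ket a\ket{a'}$ between $\Pi^T_m\cK_T$ and the
finite-dimensional system $((A_i)_{i\notin T},B)$. We omit the constant function of
the other inputs. Complete the $\ket a$ to a basis of $\Pi^T_m\cK_T$, setting
$\lambda_a=0$ for the new vectors. Let $x_{ab}$ be the matrix entries of $S_T$ for
pairs with $\lambda_a+\lambda_b>0$.

An estimator with entries $o_{ba}$ contributes
\[
\sum_{a,b}\ t\,\bigl|x_{ab}\sqrt{\lambda_b}-o_{ba}\sqrt{\lambda_a}\bigr|^2
+(1-t)\bigl|x_{ab}\sqrt{\lambda_a}-o_{ba}\sqrt{\lambda_b}\bigr|^2
\]
to the error. We minimize entry by entry. The minimizer vanishes unless
$\lambda_a\lambda_b>0$, so it is an admissible operator. Using $|x_{ab}|=|x_{ba}|$, we
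get
\[
I_T=\sum_m\sum_{a,b}\frac{|x_{ab}|^2(\lambda_b-\lambda_a)^2}{t\lambda_b+(1-t)\lambda_a}.
\]
In each block, give $F_T$ the entries
$f_{ab}=x_{ab}(\lambda_b-\lambda_a)/(t\lambda_b+(1-t)\lambda_a)$, with $f_{ab}=0$ if
$\lambda_a=\lambda_b=0$. This is a bounded operator of finite rank, because the
finitely many Schmidt vectors are bounded functions of the inputs. The identities
\[
\norm{F_T}_t^2=\sum_m\sum_{a,b}|f_{ab}|^2\bigl(t\lambda_b+(1-t)\lambda_a\bigr),\qquad
\langle[S_T,F_T]\rangle=\sum_m\sum_{a,b}\overline{x_{ab}}f_{ab}(\lambda_b-\lambda_a)
\]
give~\eqref{eq:dual}. Since $F_T$ commutes with $\hat S$ and with $S-S_T$, we also
have $\langle[S-\hat S,F_T]\rangle=I_T$.

\emph{Averaging the dual operators.} Write $I_l=I_{T_l}$, and order the sets so that
$I_1\ge\dots\ge I_g$. Fix $l$ with $I_l>0$, and let
\[
F=\frac1l\sum_{j\le l}\frac{F_{T_j}}{I_j},\qquad
y_+=\norm{F\Psi}^2,\qquad y_-=\norm{F^\dagger\Psi}^2 .
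\]
Then $\langle[S-\hat S,F]\rangle=1$, and Cauchy--Schwarz gives $1\le2D(y_++y_-)$. By
convexity, $ty_++(1-t)y_-\le1/I_l$. The operators $F_{T_j}$ act on different systems,
so the cross terms in $y_+-y_-$ cancel:
\[
|y_+-y_-|\le\frac1{l^2}\sum_{j\le l}
\frac{\bigl|\norm{F_{T_j}\Psi}^2-\norm{F_{T_j}^\dagger\Psi}^2\bigr|}{I_j^2}
\le\frac1{l\,t(1-t)\,I_l}.
\]
It follows that
\[
\frac1{4D}\le\frac{y_++y_-}2=ty_++(1-t)y_-+\bigl(\tfrac12-t\bigr)(y_+-y_-)
\le\frac1{I_l}\Bigl(1+\frac1{2l\,t(1-t)}\Bigr).
\]
Hence $t(1-t)I_l\le D(s_t+2/l)$. Average over $l$.
\end{proof}

\subsection{The rate--distortion bound}
\begin{Theorem}\label{thm:lower}
For every $D_0$ there is a constant $C$ with the following property. For all $d$, all
$n\ge64$ and all $0<D\le D_0$, every protocol satisfying~\eqref{eq:dist} has
\[
\frac1n\sum_{i=1}^nR_i\ \ge\ R(D)-Cn^{-1/6}.
\]
\end{Theorem}
\begin{proof}
Let $g=\lfloor\sqrt n\rfloor$, $\varepsilon=n^{-1/6}$ and
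$\kappa=2(1+\sqrt{D_0})/\varepsilon^2$. Choose $g$ disjoint sets of $g$ clients.
Consider one such set $T$. Label its clients $1,\dots,g$, with $R_1$ the smallest of
their rates.

Put $v_t=\mmse_t(S_T|W_T)\le D$. For $k\le g$, the operators of
$(W_k,Z_{k+1},\dots,Z_g)$ include those of $W_T$ and the vector $S_T-S_k$. The added
inputs are independent, so $\mmse_t(S_k|W_k)\le v_t$.

Since $(W_k,Z_k)$ can be generated from $W_{k-1}$,
\[
d\,\delta_k=h(S_k|W_k)-h(S_{k-1}|W_k,Z_k)\le h(S_k|W_k)-h(S_{k-1}|W_{k-1}).
\]
This telescopes. By~\eqref{eq:shannon} and $h(Z_1|W_1)\ge\frac d2\ln(2\pi e)-dR_1$,
\[
\sum_{k=2}^g\delta_k\le R_1'\le\frac1g\sum_{i\in T}R_i' .
\]
Sum Lemma~\ref{lem:step} over $k=2,\dots,g$, adding $\frac12\ln D$ to both sides of
each inequality. As $R_1'\ge0$,
\[
\Bigl(1+\frac\kappa g\Bigr)\sum_{i\in T}R_i'\ \ge\
(g-1)\Bigl(\int_0^1\ln\Bigl(\sqrt D+\sqrt{D/v_t}\Bigr)dt-3\varepsilon\Bigr).
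\]
The integrand is convex and decreasing in $v_t$. Sum over the $g$ sets, and apply
Jensen's inequality and Lemma~\ref{lem:monogamy}. The remaining clients have
$R_i'\ge0$. With $\rho=2(1+\ln g)/g$, we obtain
\[
\frac1n\sum_{i=1}^nR_i'\ \ge\ \frac{g(g-1)}{n(1+\kappa/g)}
\Bigl(\int_0^1\ln\bigl(\sqrt D+(s_t+\rho)^{-1/2}\bigr)dt-3\varepsilon\Bigr).
\]
The factor in front is $1-\cO(n^{-1/6})$. Setting $\rho=0$ increases the integral by
at most $\frac12\int_0^1\ln(1+\rho/s_t)\,dt=\cO(\sqrt\rho)=\cO(n^{-1/6})$. The integral
with $\rho=0$ equals $R(D)+\frac12\ln D$, and lies between $0$ and
$\ln(\sqrt{D_0}+\pi/2)$. Subtracting $\frac12\ln D$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:upper} with $D\downarrow D^*(b)$. For the lower
bound, write $\Delta(n,b)=n^2\liminf_{d\to\infty}\cE(n,d,b)$.

Given Gaussian inputs, run a protocol for the unit ball on the vectors
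$Z_i/((1+\tau)\sqrt d)$, replacing any vector outside the ball by $0$. For fixed $n$
and $\tau>0$, the replacements have a vanishing effect as $d\to\infty$. Prefix-free
codes have expected length at least the entropy. So for every $D>\Delta(n,b)$ there
is a protocol, in some dimension, that satisfies~\eqref{eq:dist} and has
$\sum_iR_i\le nb\ln2$.

\emph{Budgets bounded below.} Fix $b_0>0$, put $D_0=D^*(b_0)$, and let $b\ge b_0$. If
$\Delta(n,b)<D<D^*(b)$, then Theorem~\ref{thm:lower} gives
$R(D)-R(D^*(b))\le Cn^{-1/6}$. On $(0,D_0]$,
\[
-\frac{dR}{d\ln D}=\frac12\int_0^1\frac{dt}{1+\sqrt{s_tD}}\ge\frac1{2(1+\sqrt{D_0})}.
\]
Therefore, uniformly in $b\ge b_0$,
\begin{equation}\label{eq:high}
\Delta(n,b)\ge\bigl(1-\cO(n^{-1/6})\bigr)D^*(b).
\end{equation}

\emph{Budgets tending to zero.} Suppose $b\to0$ and $nb\to\infty$. Fix $b_0>0$, and
let $n'=\lceil nb/b_0\rceil$ and $k=\lfloor n/n'\rfloor$. Then $n'\to\infty$ and
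$k\sim b_0/b$. A protocol for $n$ clients yields one for $n'$ clients: each new client
simulates $k$ old ones on the same input, and the server simulates the rest on input
$0$. The cost is at most $n'db_0$, and the old sum is $k$ times the new sum.
By~\eqref{eq:high},
\[
b^2\Delta(n,b)\ge b^2k^2\Delta(n',b_0)\ge(1-o(1))\,b_0^2D^*(b_0).
\]
By~\eqref{eq:limits}, $b^2D^*(b)$ has a positive limit as $b\to0$. Letting $b_0\to0$
gives $\Delta(n,b)\ge(1-o(1))D^*(b)$.

Every sequence with $\min(n,nb)\to\infty$ has a subsequence of one of these two types.
This proves the theorem.
\end{proof}

\section{Practical considerations and open questions}\label{sec:practice}
\textbf{A classical server.} When $K=0$, the server's only quantum system is $C$. Its
position can be measured when the state is prepared, so the server can be entirely
classical. The rate is then~\eqref{eq:rate} with $m_t=\sigma_0^2$ for all $t$. Taking
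$\sigma_0^2=\sqrt D$ gives rate $R(D)+o(1)$ as $D\to0$. A classical server therefore
attains the optimal constant $e^2/4$ at large budgets. For large $D$, taking
$\sigma_0^2=\sqrt{D/\ln D}$ gives rate $\cO(\sqrt{\ln D})\cdot R(D)$. We do not know
whether a classical server must lose this factor.

\textbf{Few clients or very few bits.} Inequality~\eqref{eq:shannon} gives
$\Delta(n,b)\ge4^{-b}$. Applied after merging all clients into one, it gives
$\Delta(n,b)\ge n^24^{-nb}$. Together with Theorem~\ref{thm:main}, these bounds show
that the high-dimensional minimax MSE is
\[
\Theta\Bigl(\bigl(1+n(2^b-1)\bigr)^{-2}\Bigr)
\]
for all $n$ and $b$. We have not determined the constant when $n$ or $nb$ is bounded.

\textbf{Resources.} Theorem~\ref{thm:main} is an information-theoretic limit. The
dimension tends to infinity first, the shared state is noiseless, and
Lemma~\ref{lem:whbh} uses random codes. The state does not depend on the data, but it
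must be distributed in advance and is used up by the protocol. Approaching $R(D)$ with
efficient measurements remains open.

\begin{thebibliography}{99}\small
\bibitem{Bonawitz} K. Bonawitz et al. Practical secure aggregation for
privacy-preserving machine learning. \emph{CCS}, 2017.
\bibitem{BPH} F. Brand\~ao, M. Piani, P. Horodecki. Generic emergence of classical
features in quantum Darwinism. \emph{Nature Communications} 6, 2015.
\bibitem{BGMNW} M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication
lower bounds for statistical estimation problems via a distributed data processing
inequality. \emph{STOC}, 2016.
\bibitem{BDHT} H. Buhrman, W. van Dam, P. H{\o}yer, A. Tapp. Multiparty quantum
communication complexity. \emph{Phys. Rev. A} 60, 1999.
\bibitem{CBW} A. Chakraborty, M. Banik, R. de Wolf. Exponential advantage of
multipartite entanglement over quantum communication with applications to
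bounded-storage cryptography. arXiv:2607.27957.
\bibitem{DePalma} G. De Palma. The entropy power inequality with quantum conditioning.
\emph{J. Phys. A} 52, 2019.
\bibitem{GP} M. Gragera Garc\'es, L. Pira. Quantum ring all-reduce: communication and
privacy advantages for distributed learning. arXiv:2606.20344.
\bibitem{Grover} L. Grover. Quantum telecomputation. arXiv:quant-ph/9704012.
\bibitem{HW} A. Holevo, R. Werner. Evaluating capacities of bosonic Gaussian channels.
\emph{Phys. Rev. A} 63, 2001.
\bibitem{LR} A. Lesniewski, M. B. Ruskai. Monotone Riemannian metrics and relative
entropy on noncommutative probability spaces. \emph{J. Math. Phys.} 40, 1999.
\bibitem{Oohama} Y. Oohama. The rate-distortion function for the quadratic Gaussian
CEO problem. \emph{IEEE Trans. Inf. Theory} 44, 1998.
\bibitem{OWY} K. Oshio, K. Wada, N. Yamamoto. Near-Heisenberg-limited parallel
amplitude estimation with logarithmic depth circuit. arXiv:2508.06121.
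\bibitem{Personick} S. Personick. Application of quantum estimation theory to analog
communication over quantum channels. \emph{IEEE Trans. Inf. Theory} 17, 1971.
\bibitem{SSR} M. Safaryan, E. Shulgin, P. Richt\'arik. Uncertainty principle for
communication compression in distributed and federated learning and the search for an
optimal compressor. \emph{Information and Inference} 11, 2022.
\bibitem{Stam} A. Stam. Some inequalities satisfied by the quantities of information
of Fisher and Shannon. \emph{Information and Control} 2, 1959.
\bibitem{SSRY} A. T. Suresh, Z. Sun, J. H. Ro, F. Yu. Correlated quantization for
distributed mean estimation and optimization. \emph{ICML}, 2022.
\bibitem{SYKM} A. T. Suresh, F. X. Yu, S. Kumar, H. B. McMahan. Distributed mean
estimation with limited communication. \emph{ICML}, 2017. arXiv:1611.00429.
\bibitem{EDEN} S. Vargaftik et al. EDEN: communication-efficient and robust
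distributed mean estimation for federated learning. \emph{ICML}, 2022.
\bibitem{Wehrl} A. Wehrl. General properties of entropy. \emph{Rev. Mod. Phys.} 50,
1978.
\bibitem{WHBH} M. Wilde, P. Hayden, F. Buscemi, M.-H. Hsieh. The
information-theoretic costs of simulating quantum measurements. \emph{J. Phys. A} 45,
453001, 2012.
\bibitem{Winter} A. Winter. ``Extrinsic'' and ``intrinsic'' data in quantum
measurements: asymptotic convex decomposition of positive operator valued measures.
\emph{Comm. Math. Phys.} 244, 2004.
\bibitem{YJ} Y. Yao, S. Jafar. The capacity of classical summation over a quantum MAC
with arbitrarily distributed inputs and entanglements. arXiv:2305.03122.
\bibitem{ZDJW} Y. Zhang, J. Duchi, M. Jordan, M. Wainwright. Information-theoretic
lower bounds for distributed statistical estimation with communication constraints.
\emph{NIPS}, 2013.
\bibitem{ZZS} Q. Zhuang, Z. Zhang, J. Shapiro. Distributed quantum sensing using
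continuous-variable multipartite entanglement. \emph{Phys. Rev. A} 97, 2018.
\end{thebibliography}

\appendix
\section{Rounding the Gaussian masks in Lemma~\ref{lem:opt}}\label{app:round}
Round $Q$, the $N_k$ and $Z$ to the nearest point of
$\delta\mathbb Z\cap[-1/\delta,1/\delta]$, and let $Y=[Q]+[Z]$. We show that
$\limsup_{\delta\to0}I_0$ is at most its Gaussian value. By~\eqref{eq:split},
\[
I_0=H(Y)-H([Q])+H(C,B_1)-H(C,B_1|[Q])-H(B_1)+H(B_1|Y).
\]
We have $H([Q])+\ln\delta\to h(Q)$. Adding uniform noise on an interval of length
$\delta$ shows that
$H(Y)+\ln\delta\le\frac12\ln\bigl(2\pi e(\mathrm{Var}\,Y+\delta^2/12)\bigr)$, and the
right side tends to $h(Q+Z)$.

The next three terms are entropies of mixtures of packets. For the conditional term,
shifting the packets removes its dependence on the value of $[Q]$. The centers
converge in $L^2$, so the mixtures converge in trace norm, with bounded second moments
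of position and momentum. Entropy is continuous under such an energy
bound~\cite{Wehrl}. So these three terms converge to their Gaussian values.

For the last term, let $a=\sigma_0^2/(\sigma_0^2+1)$. Shift each packet of $B_1$ by
$-aY$ and then discard $Y$. By concavity, $H(B_1|Y)$ is at most the entropy of the
mixture with centers $[Q]-aY+[N_k]$. This entropy converges in the same way. Its limit
is the Gaussian value of $H(B_1|Y)$, because $Q-a(Q+Z)$ is independent of $Q+Z$.\qed

\section{Proof of Lemma~\ref{lem:debruijn}}\label{app:debruijn}
Condition on $U$ and the Gaussian vectors of $W$. We average over them at the end.
What remains of $W$, including its messages, is a finite-dimensional system. Let
$\omega$ be its state as a function of the classical random variables, and let
$\phi_u$ be the density of $G_u$. The joint state of $V+G_u$ and this system is the
matrix-valued density
\[
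\varrho_u(y)=\EE\bigl[\omega\,\phi_u(y-V)\bigr],\qquad
\partial_u\varrho_u=\tfrac12\sum_j\partial_j^2\varrho_u .
\]
Restrict to the support of $\EE\omega$. There $\varrho_u(y)$ is positive definite. It
has Gaussian decay together with its derivatives, and $\ln\varrho_u(y)$ grows at most
quadratically. Up to a term independent of $u$, the conditional entropy $h(V+G_u|W)$
equals $-\int\tr\varrho_u\ln\varrho_u\,dy$. Integration by parts gives
\[
\frac{d}{du}h(V+G_u|W)=\frac12\sum_j\int\sum_{a,b}|(\partial_j\varrho_u)_{ab}|^2\,
\frac{\ln\lambda_a-\ln\lambda_b}{\lambda_a-\lambda_b}\,dy .
\]
Here the entries are taken in an eigenbasis of $\varrho_u(y)$ with eigenvalues
$\lambda_a$, and the quotient is $1/\lambda_a$ when $\lambda_a=\lambda_b$.

The normal equations for $\xi=P_{(V+G_u,W)}(G_u/u)$ are
$t\,\xi_j\varrho_u+(1-t)\varrho_u\xi_j=-\partial_j\varrho_u$. Hence
\[
J_t(V,u|W)=\frac1d\sum_j\int\sum_{a,b}
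\frac{|(\partial_j\varrho_u)_{ab}|^2}{t\lambda_b+(1-t)\lambda_a}\,dy .
\]
Since
$\int_0^1dt/(t\lambda_b+(1-t)\lambda_a)=(\ln\lambda_a-\ln\lambda_b)/(\lambda_a-\lambda_b)$,
averaging over the conditioning yields
\[
-\frac d{du}I(V+G_u;W)=\frac d2\int_0^1\Bigl(J_t(V,u|W)-\frac1{\sigma^2+u}\Bigr)dt .
\]
The integrand is nonnegative, because $1/(\sigma^2+u)$ is the squared norm of the
projection of $G_u/u$ onto the functions of $V+G_u$ alone. As $u\to\infty$,
$I(V+G_u;W)\le I(V+G_u;V)\to0$. As $u\to0$, $I(V+G_u;W)\to I(V;W)$, by data processing
and lower semicontinuity of mutual information. Integrating over $u$ proves the
lemma.\qed

\end{document}
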